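# A Short Proof of the Smoothness Lower Bound for Non-Clairvoyant Scheduling with Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothness describes how the competitive ratio of an algorithm grows with the error of its predictions. For total completion time on one machine, Zhao and Zomaya (2026) proved a three-piece lower bound on the smoothness of deterministic preemptive algorithms. Their proof reduces schedules to a canonical form and solves the resulting optimization problem by cases.

We give a counting argument that needs no canonical form, no optimization and no cases. It yields the lower bound $\min\{\eta,2\}$ for every multiplicative error $\eta>1$. This implies all three pieces, improves the middle one, and matches known upper bounds.

## 1 Introduction

A non-clairvoyant scheduler learns the size of a job only by finishing it. Predictions that are accurate within a factor $\eta$ reduce this uncertainty, but two jobs with the same prediction can still differ in size by a factor $\eta^2$. A smoothness lower bound measures the cost of the uncertainty that remains.

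**Single machine scheduling to minimize the total completion time.** Our subject is the main theorem of Zhao and Zomaya (2026, Theorem 4.1); we do not treat their separate results on makespan. The theorem gives the lower bound $\eta$ for errors up to about $1.835$, an algebraic function $\lambda(\eta)$ for errors up to $1+\sqrt3$, and $2$ beyond that.

Their adversary watches the algorithm until a time fixed in advance and then commits to the job sizes. The algorithm may be in many different states at that time. Two exchange lemmas reduce these states to a three-parameter family. A quadratic function is then minimized over that family, with a separate case analysis for each range of $\eta$.

**Technical contributions.** We change the moment at which the adversary commits. It waits until the jobs that have not yet received one unit of processing are $\eta$ times as numerous as the completed jobs. At that moment our estimates of the algorithm's cost and of the optimal cost each have three leading terms, and corresponding terms have ratios $\eta$, $\eta$ and $2$. This gives the bound $\min\{\eta,2\}$ for all errors at once. The proof uses no earlier result.

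## 2 Preliminaries

All jobs are available at time zero on a machine of speed one. Preemption, processor sharing and idling are allowed. Job $J_j$ has a size $p_j^*>0$ and a prediction $p_j>0$. A deterministic algorithm $A$ bases its decisions on the predictions and on the completions it has seen. For an instance $I$, let $A(I)$ be the sum of the completion times under $A$, and let $Opt(I)$ be the smallest such sum over all schedules. The prediction error is

$$\eta(I)=\max_j\max\{p_j/p_j^*,\;p_j^*/p_j\}.$$

Constants in $O(\cdot)$ depend only on $\eta$.

### Related works

Motwani et al. (1994) showed that Round-Robin is $2$-competitive and that no better constant is possible without predictions. The device of running an algorithm for a while, and then making each job barely longer than the processing it has received, goes back to their work. Purohit et al. (2018) studied the problem with size predictions, and Azar et al. (2021) studied multiplicative errors for flow time.

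From Zhao and Zomaya (2026) we take the division into small, intermediate and large jobs, the way their sizes are fixed, the averaging bound for intermediate jobs, and an extra short job that makes the predictions informative. The proportion $1:\eta$ of large to small jobs also appears there, where it determines the fixed cut-off time. Our change is to use this proportion as the stopping condition.

Ayalon and Cohen (2026) use the same proportion to prove the lower bound $\eta$ for *non-preemptive* algorithms, and they prove a matching upper bound. Their lower bound does not cover preemption, which can leave many jobs partly processed and is the difficulty here. Adversaries that choose a stopping point also occur in scheduling with testing; see Rozhoň (2026).

## 3 Smoothness

The following definitions are those of Zhao and Zomaya (2026).

**Definition 3.1** (Informative instances). An instance $I$ belongs to $\mathcal I_s$ if $\eta(I)>1$ and no constant prediction vector has error exactly $\eta(I)$ for the job sizes of $I$.

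**Definition 3.2** (Smoothness). For $\eta>1$, the smoothness of $A$ is

$$s_A(\eta)=\sup_{I\in\mathcal I_s,\ \eta(I)\le\eta}\frac{A(I)}{Opt(I)}.$$

## 4 Single machine to minimize the total completion time

**Theorem 4.1.** *Every deterministic algorithm $A$ satisfies $s_A(\eta)\ge\min\{\eta,2\}$ for all $\eta>1$.*

**Corollary 4.2** (Zhao and Zomaya, 2026, Theorem 4.1). *Let $\eta^*\approx1.835$ be the positive root of $x^4-4x-4$, and put*

$$\lambda(\eta)=\frac{2\eta\left(\eta^2+\eta+\sqrt{(\eta+1)(2\eta^4+\eta^3+9\eta^2+16\eta+8)}\right)}{\eta^4+4\eta^2+8\eta+4}.$$

*For every deterministic algorithm $A$, the smoothness $s_A(\eta)$ is at least $\eta$ on $(1,\eta^*]$, at least $\lambda(\eta)$ on $(\eta^*,1+\sqrt3]$, and at least $2$ on $(1+\sqrt3,\infty)$.*

*Remark* 4.3. The theorem is strictly stronger than the corollary for $\eta^*<\eta<1+\sqrt3$. At $\eta=2$, for example, it gives $2$ in place of $\lambda(2)\approx1.897$.

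Appendix A contains the full proofs; the idea is as follows. Present $n$ jobs with equal predictions and sizes in $[1,\eta^2]$, and let no job finish before it has received $\eta^2$ units of processing. At a given moment, suppose that $\ell$ *large* jobs are complete, $s$ *small* jobs have not yet received one unit, and the other $m$ *intermediate* jobs have received $W$ units in total.

The adversary may now let the intermediate jobs end and give the small jobs size one. Up to $O(n)$, this yields

$$
\begin{aligned}
A(I)&\;\ge\;\eta^2\ell n+sW+mW-\tfrac12(\eta^2\ell^2-s^2),\\
Opt(I)&\;\le\;sn+\ell W+\tfrac12mW+\tfrac12(\eta^2\ell^2-s^2).
\end{aligned}
$$

During the run, $s$ falls from $n$ to $0$ and $\ell$ rises from $0$ to $n$. Every algorithm therefore passes through $s\approx\eta\ell$. There the last terms vanish, and the remaining terms have ratios $\eta$, $\eta$ and $2$.

## 5 Discussion

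Theorem 4.1 is best possible for each fixed $\eta$. Ayalon and Cohen (2026, Theorem 1.2, with unit weights) prove that if $\mu_j\le p_j^*\le\alpha\mu_j$ for all $j$, then running the jobs in non-decreasing order of $\mu_j$ costs at most $\sqrt\alpha\cdot Opt(I)$. Taking $\mu_j=p_j/\eta$ and $\alpha=\eta^2$ shows that Shortest Predicted Job Size First has smoothness at most $\eta$. Round-Robin has smoothness at most $2$ (Motwani et al., 1994). Hence, over deterministic algorithms,

$$\min_A s_A(\eta)=\min\{\eta,2\}\qquad\text{for every }\eta>1.$$

The two cited bounds are used only for this observation. We do not claim that one algorithm attains the minimum for all $\eta$.

## 6 Conclusions

Letting the adversary stop at a prescribed state, instead of at a prescribed time, reduces the single-machine lower bound to a term-by-term comparison and makes it tight. The adversary simulates the algorithm, so the argument, like the original theorem, concerns deterministic algorithms only.

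## A Proofs for Section 4

### Proof of Theorem 4.1

Fix $\eta>1$ and $n\ge1$. Jobs $J_1,\dots,J_n$ have prediction $\eta$ and sizes in $[1,\eta^2]$, to be chosen. An extra job $J_0$ has size $\eta^{-3}$ and prediction $\eta^{-2}$. Every such instance has error exactly $\eta$. It also lies in $\mathcal I_s$, because a constant prediction with error $\eta$ would have to be at most $\eta^{-2}$ for $J_0$ and at least $\eta^{-1}$ for $J_1$.

**Adversarial strategy.** Simulate $A$ with $J_1,\dots,J_n$ all of size $\eta^2$. We may assume that it completes them, since otherwise $s_A(\eta)=\infty$. Label each of these $n$ jobs *small* at first. Relabel it *intermediate* when its processing reaches $1$, and *large* when its processing reaches $\eta^2$. Perform the relabelings one at a time in chronological order, breaking ties arbitrarily.

Let $s,m,\ell$ count the small, intermediate and large jobs, so that $s+m+\ell=n$. The quantity $s-\eta\ell$ starts at $n$, ends at $-\eta n$, and drops by $1$ or $\eta$ at each relabeling. Freeze the labels as soon as it is non-positive. Then

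$$\eta\ell-\eta<s\le\eta\ell. \tag{1}$$

Let $T$ be the time at which this happens, let $x_j$ be the processing that $J_j$ has received by time $T$, and let $W\le\eta^2n$ be the sum of $x_j$ over the intermediate jobs. Define the instance $I$ by

$$p_j^*=\min\left\{\max\{x_j,1\}+\tfrac1n,\ \eta^2\right\},\qquad 1\le j\le n.$$

A job with $x_j=\eta^2$ keeps its size, and every other job has $p_j^*>x_j$. So up to time $T$, algorithm $A$ sees the same completions on $I$ as in the simulation and produces the same schedule. In particular, no small or intermediate job finishes before $T$.

**Cost of the algorithm.** By time $T$ the machine has spent $\eta^2\ell+W$ units on the large and intermediate jobs. Hence:

- the $k$-th large job to finish ends no earlier than $k\eta^2$;
- each intermediate job ends no earlier than $\eta^2\ell+W$;
- the $k$-th small job to finish ends no earlier than $\eta^2\ell+W+k$.

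Put $\Delta=\frac12(\eta^2\ell^2-s^2)$. Summing and using $m+s=n-\ell$ gives

$$
\begin{aligned}
A(I)&\ge\tfrac12\eta^2\ell^2+(m+s)(\eta^2\ell+W)+\tfrac12s^2\\
&=\eta^2\ell n+sW+mW-\Delta.
\end{aligned}\tag{2}
$$

**Cost of the optimum.** Run $J_0$, then the small jobs, then the intermediate jobs in non-decreasing order of $x_j$, and finally the large jobs. Job $J_0$ and the increments $1/n$ together contribute at most $2$ to each completion time, and so $O(n)$ in total. Apart from these contributions:

- the $k$-th small job ends by time $k$;
- the $k$-th intermediate job ends by time $s+kW/m$, since the $k$ smallest of their values $x_j$ average at most $W/m$;
- the $k$-th large job ends by time $s+W+k\eta^2$.

Summing and using $m+\ell=n-s$ gives

$$
\begin{aligned}
Opt(I)&\le\tfrac12s^2+m\left(s+\tfrac12W\right)+\ell(s+W)+\tfrac12\eta^2\ell^2+O(n)\\
&=sn+\ell W+\tfrac12mW+\Delta+O(n).
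\end{aligned}\tag{3}
$$

**Comparison.** By (1), we have $\eta^2\ell n\ge\eta sn$, $\;sW\ge\eta\ell W-\eta^3n$, and $0\le\Delta\le\eta^2n$. Therefore (2) and (3) give

$$A(I)\;\ge\;\eta\,(sn+\ell W)+2\cdot\tfrac12mW-O(n)\;\ge\;\min\{\eta,2\}\cdot Opt(I)-O(n).$$

Since $n$ jobs have size at least one, $Opt(I)\ge n^2/2$. Thus $s_A(\eta)\ge\min\{\eta,2\}-O(1/n)$, and the theorem follows as $n\to\infty$. $\square$

### Proof of Corollary 4.2

The polynomial $x^4-4x-4$ is negative at $0$ and positive at $2$, so $\eta^*<2<1+\sqrt3$. The first and third bounds are thus instances of Theorem 4.1.

For the second, the quadratic formula shows that $\lambda(\eta)$ is the positive root of

$$Q(t)=\left(\eta^4+4(\eta+1)^2\right)t^2-4\eta^2(\eta+1)(t+2).$$

As $Q(0)<0$, we have $Q<0$ on $[0,\lambda(\eta))$. For $\eta>\eta^*$,

$$Q(\eta)=\eta^2(\eta^4-4\eta-4)>0,\qquad Q(2)=4(\eta^2-2\eta-2)^2\ge0.$$

Hence $\lambda(\eta)\le\min\{\eta,2\}\le s_A(\eta)$. The first inequality is strict unless $\eta=1+\sqrt3$, which also proves Remark 4.3. $\square$
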